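# Does Sensory Robustness Imply Physical Robustness? A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adversarially robust imitation learning distinguishes a *sensory* attack, which alters what the agent sees, from a *physical* attack, which moves the true state. Only the first is easy to apply to a real robot during training. We ask what a guarantee against it says about the second, and answer the question for smooth deterministic plants with a random initial state. Exactly one of three things happens. If the plant is contracting, the guarantee transfers without loss, at a constant ratio of attack budgets. If it is hyperbolic, a constant ratio still suffices, but the loss is multiplied by $e^{hH+o(H)}$ in the worst case, where $H$ is the horizon and $h>0$ is the entropy of the plant. For every other plant, some policy errs under a small physical attack while having exactly zero loss under all sensory attacks almost $(H-1)/2$ times larger. The exponent $h$ and the threshold $(H-1)/2$ are both optimal.

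**Keywords:** Imitation Learning, Adversarial Learning, Shadowing

## 1 Introduction

Wang *et al.* [1] introduced Adversarially Robust Imitation Learning (ARIL), in which a student imitates an expert while a learned adversary perturbs the state. The same perturbation can be used in two ways. A sensory adversary passes it only to the student, whereas a physical adversary also passes it to the dynamics. Wang *et al.* train against each separately, and observe that the sensory adversary needs a larger budget to do comparable damage.

The two kinds of training have very different costs outside a simulator. Corrupting an observation takes a line of code, while moving a robot to an adversarial state takes another robot. It is therefore natural to ask whether the cheap training can replace the expensive one. Suppose a policy has small loss under all sensory attacks of size $\epsilon$. How large can its loss be under a physical attack of size $\delta$?

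One might expect the answer to worsen steadily as the plant becomes less stable. It does not. Consider $s_{t+1}=\alpha s_t+a_t$, with $\epsilon$ a large fixed multiple of $\delta$. The worst ratio of physical to sensory loss is $1$ for $\alpha=1/2$ and of order $2^H$ for $\alpha=2$. For $\alpha=1$ it is infinite once $H$ is large. We prove that these three behaviors are the only possible ones, even for nonlinear plants.

Our contributions are as follows. (1) We show that a physical adversary can always reproduce a sensory one, and find the optimal budget ratio. (2) We give a sensory attack that reproduces a physical one without access to the policy's internals. (3) We prove the trichotomy, and determine the price of transfer in the hyperbolic case up to a factor independent of the horizon. (4) We show that a plant's finite-horizon linear shadowing constant is either bounded or at least $(H-1)/2$ for every $H$, which gives a sharp form of a theorem of Tikhomirov [2].

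## 2 Related Work

**Sensory and Physical Attacks.** Zhang *et al.* [3] study observation attacks, and Pinto *et al.* [4] study adversarial forces. McMahan *et al.* [5] compute optimal state and observation attacks within one framework. The closest comparison we know is due to Ying *et al.* [6], who bound the damage from each kind of disturbance by the range of the value function times a total variation distance. Their bounds do not control one robust loss by the other. For deterministic dynamics, moreover, any shift of the transition has total variation distance one. Hájek [7] relates perturbations inside and outside a discontinuous vector field, but in the limit of vanishing perturbations on a fixed time interval.

**Simulation by an Attacker.** Hiding behind an internal copy of the plant is a familiar device in covert and stealthy attacks [8, 9], where the goal is to avoid detection. That a contracting system stays close to a disturbed copy of itself is the standard incremental stability argument [10, 11]. Our contracting case is an instance of that argument. Its converse and the other two cases are the new content.

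**Shadowing and Entropy.** The shadowing lemma [12] and the volume lemma [13] are classical for hyperbolic systems. We prove versions that are uniform over action sequences and use no invariant splitting. Pilyugin and Tikhomirov [14] show that Lipschitz shadowing implies structural stability. Tikhomirov [2] shows that if the linearized equation has solutions of size $O(n^\gamma)$, with $\gamma<1$, on all windows of every length $n$, then it has bounded solutions. We need only one length $n$ and the bound $(n-1)/2$, which is optimal. Finite-window criteria in a similar spirit are known for infinite matrices [15]. Our passage from the linearized equation to an unshadowable path adapts [2, Lemma 2.1]. The exponent $h$ is the volume growth rate used for restoration entropy [16]. For linear plants it is the rate in the data-rate theorem [17].

## 3 Preliminaries

The state space is Euclidean $\mathbb R^d$. The action space is a standard Borel space with at least two points, and all maps are Borel. A *plant* consists of a transition map $F(s,a)$ and an initial distribution $\mu$. We assume the following for some constants $L\ge1$, $K>0$ and $\kappa\ge 1$.

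- Each $F(\cdot,a)$ is a $C^1$ diffeomorphism of $\mathbb R^d$. Its derivative has norm at most $L$ and is $K$-Lipschitz.
- $\mu$ has a continuous positive density $p$, with $p(x)\le\kappa\,p(x')$ whenever $|x-x'|\le1$.

We write $B(x,r)$ for the closed ball.

### 3.1 Two Threat Models

An episode starts from $s_1\sim\mu$. At step $t$, an adversary with budget $r$ sees the history and $s_t$, and chooses $s'_t\in B(s_t,r)$. The policy sees $s'_t$ and chooses $a_t$. Then

$$s_{t+1}=F(s_t,a_t)\quad\text{(sensory)},\qquad s_{t+1}=F(s'_t,a_t)\quad\text{(physical)}.$$

Both players may randomize and remember what they have seen. A policy is *memoryless* if it uses only $t$ and $s'_t$. Against such a policy, the adversary can be replaced by the conditional law $f_t(s'_t\mid s_t)$ of its own choices without changing any one-step marginal [18]. This is an adversary in the sense of [1], with time included in the state.

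### 3.2 Robust Imitation Loss

For an expert $\pi^e=(\pi^e_t)$ and a bounded loss $\ell\ge0$, let $J^{\rm sen}(\pi,r)$ and $J^{\rm phy}(\pi,r)$ be the suprema of

$$\mathbb E\sum_{t=1}^H\ell\big(a_t,\pi^e_t(s'_t)\big)$$

over sensory and physical adversaries with budget $r$. This is the objective of [1] under its assumption that the expert is robust, namely $\pi^e_t(s'_t)=\pi^e_t(s_t)$.

Our upper bounds hold for any nonnegative function of the *transcript* $(s'_1,a_1,\dots,s'_H,a_H)$. Our lower bounds use the zero-one loss and an expert that plays a fixed action sequence, so they satisfy the robustness assumption exactly.

### 3.3 Paths and Their Linearization

A *path* of length $n$ is a sequence $y=(y_1,\dots,y_n)$ together with actions $a_1,\dots,a_{n-1}$. Paths being compared always carry the same actions, and sequences have the norm $\|e\|=\max_t|e_t|$. The *defect* of a path is

$$G(y)=\big(y_t-F(y_{t-1},a_{t-1})\big)_{t=2}^n .$$

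We call $y$ an *orbit* if $G(y)=0$, and a *$\delta$-path* if $\|G(y)\|\le\delta$. Under a physical attack with budget $\delta$, the policy always sees a $\delta$-path.

Along an orbit $z$, put $A_t=D_sF(z_t,a_t)$ and $\Phi_{t,j}=A_{t-1}\cdots A_j$, with $\Phi_{t,t}=I$. Write $G'_z$ for the derivative of $G$ at $z$. The equation $G'_ze=w$ reads

$$e_t-A_{t-1}e_{t-1}=w_t,\qquad 2\le t\le n. \tag{1}$$

The *gain* of a sequence of matrices is the least $\gamma$ such that (1) has a solution with $\|e\|\le\gamma\|w\|$ for every $w$. The value $e_1$ is free.

Taking suprema over all orbits of the relevant length, we define:

- $S_n$, the supremum of the gain at length $n$, and $S=\max\{1,\sup_nS_n\}$;
- $\lambda_n=\sup\|\Phi_{n+1,1}\|$, with $\lambda_0=1$;
- $V_n=\sup\prod_{i=1}^d\max\{1,\sigma_i(\Phi_{n+1,1})\}$, where the $\sigma_i$ are singular values;
- $D_H=\sup_z 1/\operatorname{vol}U_z$, where $U_z=\{u:|\Phi_{t,1}u|\le1\text{ for all }t\le H\}$.

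The product in $V_n$ equals $\max_{0\le k\le d}\|\wedge^k\Phi_{n+1,1}\|$. Thus $V_n$, like $\lambda_n$, is submultiplicative. The *entropy* of the plant is

$$h=\lim_n\tfrac1n\log V_n=\inf_n\tfrac1n\log V_n .$$

## 4 Transferring Robustness between Attacks

Define the *price of transfer* $M_H(\delta,\epsilon)$ as the least $M$ such that

$$J^{\rm phy}(\pi,\delta)\le M\,J^{\rm sen}(\pi,\epsilon) \tag{2}$$

for all policies, experts and losses. It is at least one, and it is infinite if no finite $M$ works. Let $M^\circ_H\le M_H$ be the same quantity for deterministic memoryless policies. If sensory ARIL returns a policy with per-step robust loss $\eta$, then its per-step loss under physical attack is at most $M_H\eta$.

### 4.1 Simulating a Sensory Attack Physically

The opposite direction has a simple answer for all plants.

**Proposition 4.1.** *Every policy satisfies $J^{\rm sen}(\pi,\epsilon)\le J^{\rm phy}(\pi,(1+\lambda_1)\epsilon)$. For no plant can the factor $1+\lambda_1$ be reduced.*

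*Proof.* The physical adversary tracks the state $g_t$ of the sensory episode, where $g_1=s_1$ and $g_{t+1}=F(g_t,a_t)$. It asks the sensory adversary for $y_t\in B(g_t,\epsilon)$ and moves the true state to $y_t$. For $t\ge 2$ this move has size
$$|y_t-F(y_{t-1},a_{t-1})|\le\epsilon+\lambda_1\epsilon .$$
The two transcripts have the same law.

Given $R<1+\lambda_1$, choose $x$, $a$ and a unit vector $v$ with $1+|D_sF(x,a)v|>R$. Let the expert always play $a$. Let the policy deviate only at step 2, and only if $|s'_2-F(s'_1,a)|>R\epsilon$. No physical attack with budget $R\epsilon$ causes an error. For small $\epsilon$ and $s_1$ near $x$, a sensory attack does: it shifts $s_1$ by $-\epsilon v$ and shifts $s_2$ by $\epsilon$ in the direction of $D_sF(x,a)v$. ∎

### 4.2 Simulating a Physical Attack through the Sensors

Under a sensory attack the true states form an orbit. The adversary can therefore display a path $y$ only if $s_1$ lies in

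$$W(y,\epsilon)=\{x_1:\ \text{the orbit }x\text{ starting at }x_1\text{ satisfies }\|x-y\|\le\epsilon\}.$$

This gives a source of lower bounds. Given a $\delta$-path $y$ of length $n\le H$, extend its actions arbitrarily to $H$ steps and let the expert play them. The *trigger policy* $\pi_y$ plays them too, except that it deviates at step $n$ if it has seen exactly $y_1,\dots,y_n$. It needs one bit of memory. A physical adversary can display $y$ whenever $s_1\in B(y_1,\delta)$, so

$$J^{\rm phy}(\pi_y,\delta)\ge\mu(B(y_1,\delta)),\qquad J^{\rm sen}(\pi_y,\epsilon)\le\mu(W(y,\epsilon)). \tag{3}$$

### 4.3 Algorithm

The sensory adversary cannot choose $s_1$ and does not know the policy's future actions. It can, however, guess an initial state for a fictitious physical episode, and display that episode for as long as its budget allows.

> **Algorithm 1: Ghost Attack**
>
> **Input:** a physical adversary $f$, a sensory budget $\epsilon$, a radius $\rho\ge0$
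>
> Observe $s_1$ and draw the ghost state $g_1$ uniformly from $B(s_1,\rho)$.
>
> **for** $t=1$ to $H$ **do**
> - Obtain $y_t$ by applying $f$ to the ghost's history.
> - If $|y_t-s_t|>\epsilon$, stop and display the true state from now on.
> - Otherwise display $y_t$, observe $a_t$, and set $g_{t+1}=F(y_t,a_t)$.
>
> **end for**

**Lemma 4.2.** *Let $\rho=\epsilon+\delta\le1$. Suppose $\operatorname{vol}W(y,\epsilon)\ge m>0$ for every $\delta$-path $y$ of length $H$. Then $M_H(\delta,\epsilon)\le\kappa\operatorname{vol}B(0,\rho)/m$.*

*Proof.* Let $\mathbb E_g$ refer to the physical episode of $\pi$ against $f$ started at $g$. Let $y$ be its displayed path and $c\ge0$ its total loss. Run Algorithm 1 with $g_1=g$, using the same randomness for $\pi$ and $f$. It reproduces this transcript whenever $s_1\in W(y,\epsilon)$. Since $W(y,\epsilon)\subset B(y_1,\epsilon)\subset B(g,\rho)$, Tonelli's theorem gives

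$$J^{\rm sen}(\pi,\epsilon)\ge\frac1{\operatorname{vol}B(0,\rho)}\int\mathbb E_g\Big[c\int_{W(y,\epsilon)}p(x)\,dx\Big]dg\ge\frac{m}{\kappa\operatorname{vol}B(0,\rho)}\int p(g)\,\mathbb E_g[c]\,dg .$$

Take the supremum over $f$. ∎

The lemma also holds for an arbitrary $\mu$, with $\kappa=1$, if the *sensory* episodes start from $\mu$ plus independent uniform noise in $B(0,\rho)$. The adversary then draws $g_1$ from the conditional law of the noiseless state given $s_1$, and the same computation applies.

### 4.4 Analysis

Call a plant *contracting* if $\lambda_n<1$ for some $n$. In that case $\sum_n\lambda_n<\infty$, and solving (1) from $e_1=0$ shows that $S<\infty$. Call a plant *hyperbolic* if $S<\infty$ but it is not contracting, and *neutral* if $S=\infty$. Every plant belongs to exactly one class.

**Theorem 4.3.**

**(a)** *If the plant is contracting and $R=\sum_{n\ge0}\lambda_n$, then $M_H(\delta,R\delta)=1$ for all $H$ and $\delta$.*

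**(b)** *If the plant is hyperbolic, then $h>0$. There are $C,\epsilon_0>0$, depending only on the plant, such that for all $H$ and all budgets with $0<4S\delta\le\epsilon\le\epsilon_0$,*

$$C^{-1}(\delta/\epsilon)^d\,D_H\le M_H(\delta,\epsilon)\le C\,D_H .$$

*For each such pair of budgets, $\lim_{H\to\infty}\frac1H\log M_H(\delta,\epsilon)=h$.*

**(c)** *If the plant is neutral, $H\ge2$, $0<\delta\le1/(4K)$ and*

$$0<\epsilon<\min\Big\{\frac{(H-1)\delta}8,\ \frac16\sqrt{\frac\delta{KL}}\Big\},$$

*then some trigger policy has $J^{\rm sen}(\pi,\epsilon)=0<J^{\rm phy}(\pi,\delta)$. The same conclusion holds for $\epsilon=R\delta$, for any fixed $R<(H-1)/2$ and all sufficiently small $\delta$.*

In cases (a) and (b), zero sensory loss implies zero physical loss at a budget ratio independent of the horizon. In case (b), however, a merely small sensory loss gives no general guarantee until it falls below roughly $e^{-hH}$. Raising the sensory budget within the stated range does not change this exponent. In case (c), even zero loss gives no guarantee. Section 5 shows that the constant $(H-1)/2$ and the order $\sqrt\delta$ are optimal.

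The bit of memory in (c) cannot be removed in general. If actions do not affect the state, a sensory adversary can display any given observation at any given step with positive probability. A memoryless policy with zero sensory loss then never errs. The characterization of lossless transfer and the entropy lower bound, on the other hand, need no memory.

**Theorem 4.4.** *If the plant is not contracting, then for all $H$ and $R>0$,*

$$\liminf_{\delta\to0}M^\circ_H(\delta,R\delta)\ge\max\Big\{\frac HR,\ \frac{e^{h(H-1)}}{R^d}\Big\}.$$

Thus, even for deterministic memoryless policies, sensory robustness implies physical robustness with horizon-free constants if and only if the plant is contracting. The proofs are in Appendices A and B.

## 5 Examples

### 5.1 Linear Plants

Let $F(s,a)=As+Ba$ with $A$ invertible. The plant is contracting exactly when the spectral radius of $A$ is below one.

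Suppose no eigenvalue lies on the unit circle. Solving (1) forward on the stable subspace and backward on the unstable subspace gives $S<\infty$. For the corresponding splitting $u=u^s+u^u$, the quantity $\max_{0\le t<H}|A^tu|$ is comparable to $\max\{|u^s|,|A^{H-1}u^u|\}$, uniformly in $H$. Hence, for fixed budgets as in (b),

$$M_H(\delta,\epsilon)\asymp\prod_{|\alpha_i|>1}|\alpha_i|^{H},$$

where the $\alpha_i$ are the eigenvalues of $A$.

If an eigenvalue does lie on the unit circle, some real solution of $v_{t+1}=Av_t$ stays bounded away from zero and infinity. Lemma A.2 then forces $S=\infty$, so the plant is neutral.

### 5.2 Neutral Plants

**Translation symmetry.** Suppose $F(s+\beta v,a)=F(s,a)+\beta v$ for some $v\ne0$ and all $\beta$, as for a smooth model of locomotion on flat ground with position in the state. Then $A_tv=v$, so Lemma A.2 shows that the plant is neutral. At the horizon $H=1000$ used in [1], no budget ratio below $499.5$ gives a guarantee for all policies and all small attacks.

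**The threshold $(H-1)/2$.** Take $F(s,a)=s+a$ and a unit vector $v$. Let the expert play $0$. Let the policy deviate at step $H$ exactly when $s'_{t+1}-s'_t=\delta v$ for all $t<H$. A physical adversary makes it err with probability one. A sensory adversary would have to change $s'_t-s_t$ by $(H-1)\delta v$ over the episode, which is impossible if $\epsilon<(H-1)\delta/2$.

Conversely, for any $\delta$-path $y$, the points $y_t-\sum_{j<t}a_j$ form a polygonal curve of length at most $(H-1)\delta$. If $\epsilon>(H-1)\delta/2$, then $W(y,\epsilon)$ contains the ball of radius $\epsilon-(H-1)\delta/2$ around the midpoint of this curve. By Lemma 4.2, the price is then finite for small budgets.

**The order $\sqrt\delta$.** Take $F(s,a)=s-\varphi(s)+a$ on $\mathbb R$, with $\varphi(s)=s|s|/(2+2|s|)$. Along the zero orbit $A_t=1$, so the plant is neutral. The derivative $\varphi'$ is even, increases with $|s|$ and stays below $1/2$. Over any interval of length $\epsilon\le1$, therefore, $\varphi$ increases by at least $2\varphi(\epsilon/2)\ge\epsilon^2/6$. So $F$ maps points at distance at most $\epsilon$ to points at distance at most $\epsilon-\epsilon^2/6$. Algorithm 1 with $\rho=0$ never stops when $\delta=\epsilon^2/6$. Hence $M_H(\delta,\sqrt{6\delta})=1$ for all $H$ and all $\delta\le1/6$.

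## 6 Conclusion

Physical robustness always yields sensory robustness at a constant budget ratio. The converse is free for contracting plants, costs a factor $e^{hH+o(H)}$ for hyperbolic plants, and fails for all others. These statements concern the worst policy, and a particular trained network may transfer better. They assume smooth deterministic dynamics and attacks on the whole state, so they do not directly cover the contact dynamics and position-only attacks in the experiments of [1].

## A Proof of Theorem 4.3

### A.1 Two Facts about Linear Equations

In this subsection $A_1,\dots,A_{H-1}$ are arbitrary $d\times d$ matrices.

**Lemma A.1 (gap).** *Let $n\ge2$. Suppose that (1), restricted to any interval of at most $n$ times, has gain at most $\gamma<(n-1)/2$. Then its gain on $[1,H]$ is at most $\gamma/(1-2\gamma/(n-1))$. In particular, every neutral plant has $S_n\ge(n-1)/2$ for all $n$.*

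*Proof.* Put $m=n-1$ and let $\|w\|\le1$. For each integer $j$, choose a solution $e^j$ on $[j,j+m]\cap[1,H]$ with norm at most $\gamma$. Define

$$e_t=\frac1m\sum_{j=t-m+1}^{t}e^j_t .$$

Then $\|e\|\le\gamma$. For $t\ge2$ we have $A_{t-1}e_{t-1}=\frac1m\sum_{j=t-m}^{t-1}(e^j_t-w_t)$, and so

$$e_t-A_{t-1}e_{t-1}=w_t+\frac{e^t_t-e^{t-m}_t}{m}.$$

The residual has norm at most $2\gamma/m<1$. Repeat the construction on the residual and sum the resulting geometric series. The bound obtained does not depend on $H$, which gives the last claim. ∎

**Lemma A.2 (localization).** *Suppose the gain on $[1,H]$ is at most $\gamma$, where $\gamma\ge1$, and put $N=\lceil4(d+1)\gamma\rceil$. Every nonzero solution of $v_{t+1}=A_tv_t$ satisfies*

$$\#\{t:|v_t|>2^{-k}\|v\|\}\le2dNk\quad(k=1,2,\dots),\qquad \sum_t|v_t|\le8dN\|v\| .$$

*Proof.* Call $t$ a *peak* if $v_t\ne0$ and $|v_j|\le2|v_t|$ whenever $|j-t|\le N$. For a peak $t$, set

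$$u_j=\big(1-|j-t|/N\big)_+\,v_j/|v_t| .$$

Then $|u_j-A_{j-1}u_{j-1}|\le2/N$ for all $j$. By the gain bound, some homogeneous solution $\tilde u$ satisfies $\|\tilde u-u\|\le2\gamma/N\le1/(2d+2)$.

Suppose there were $d+1$ peaks $t_i$ at mutual distance at least $N$. Their sequences satisfy $|u^i_{t_i}|=1$ and $u^i_{t_j}=0$ for $j\ne i$. Take a combination $\sum_jc_j\tilde u^j$ whose largest coefficient is $|c_i|=1$. At time $t_i$ it has norm at least $1-(d+1)/(2d+2)>0$. The $\tilde u^i$ are therefore linearly independent, although the solution space has dimension $d$. This is a contradiction.

Consequently, every peak is at distance less than $N$ from one of at most $d$ fixed times.

From a time that is not a peak and has $v_t\neq0$, we can move at most $N$ steps and more than double $|v_t|$. If $|v_t|>2^{-k}\|v\|$, this process reaches a peak within $k-1$ moves. Such a $t$ is at distance less than $kN$ from one of the fixed times, which proves the first bound. The second follows from $\sum_{k\ge1}2^{1-k}\cdot2dNk=8dN$. ∎

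### A.2 Shadowing and Volume

Assume $S<\infty$. Put $q=(d+1)S$ and $\epsilon_0=\min\{1/2,\ 1/(2qKL)\}$.

**Lemma A.3 (shadowing).** *If $10KLS^2\delta\le1$, every $\delta$-path is within $2S\delta$ of an orbit.*

*Proof.* We use induction on the length, the case of length one being trivial. Given a $\delta$-path $y$, shadow all but its last point and extend the shadowing orbit by one step. The resulting orbit $z$ has $\|y-z\|\le(2LS+1)\delta\le3LS\delta$.

Any paths $x,x'$ within $2S\delta$ of $y$ are within $5LS\delta$ of $z$. Hence

$$\|G(x)-G(x')-G'_z(x-x')\|\le5KLS\delta\,\|x-x'\|\le\frac{\|x-x'\|}{2S}.$$

Set $x^0=y$ and $x^{k+1}=x^k-u^k$, where $G'_zu^k=G(x^k)$ and $\|u^k\|\le S\|G(x^k)\|$. Inductively, $\|G(x^k)\|\le2^{-k}\delta$ and all iterates stay within $2S\delta$ of $y$. Their limit is the required orbit. ∎

**Lemma A.4 (volume).** *There is a constant $C_1=C_1(d,S)$ such that, for every orbit $z$ of any length $H$ and every $0<\epsilon\le\epsilon_0$,*

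$$C_1^{-1}\epsilon^d\operatorname{vol}U_z\le\operatorname{vol}W(z,\epsilon)\le C_1\epsilon^d\operatorname{vol}U_z .$$

*Proof.* **Straightening the nearby orbits.** The kernel of $G'_z$ has dimension $d$. By Auerbach's lemma, a $d$-dimensional subspace of a normed space is the range of a projection of norm at most $d$. Let $P$ be such a projection onto the kernel. Define $Qw=(I-P)e$, where $e$ is any solution of $G'_ze=w$. Then $Q$ is a linear right inverse of $G'_z$ with $\|Q\|\le q$. Put

$$T(e)=e+Q\big(G(z+e)-G'_ze\big).$$

Since $G'_zT(e)=G(z+e)$, the path $z+e$ is an orbit exactly when $T(e)\in\ker G'_z$.

We have $DT(e)=I+QE$, where $E=G'_{z+e}-G'_z$. The only nonzero blocks of $E$ are $E_{t+1,t}$, and $\|E_{t+1,t}\|\le K|e_t|$. Thus $\|QE\|\le qK\epsilon\le1/2$ when $\|e\|\le\epsilon$. Also $T(0)=0$. By the contraction principle, $T$ is injective on the ball of radius $\epsilon$, and the image of that ball lies between the balls of radii $\epsilon/2$ and $3\epsilon/2$.

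Let $z+e(x)$ be the orbit starting at $x$, and let $\Theta(x)$ be the first component of $T(e(x))$. A kernel element is determined by its first component. So the $C^1$ map $\Theta$ is injective on $W=W(z,\epsilon)$, and

$$\tfrac\epsilon2U_z\subset\Theta(W)\subset\tfrac{3\epsilon}2U_z. \tag{4}$$

**Computing the Jacobian.** The coordinate changes $e\mapsto(z_1+e_1,G(z+e))$ and $v\mapsto(v_1,G'_zv)$ are block triangular with Jacobian determinant one. In these coordinates $T$ has the form $(x,w)\mapsto(\tilde\Theta(x,w),w)$, where $\tilde\Theta(x,0)=\Theta(x)$. Therefore

$$\det D\Theta(x)=\det(I+QE),\qquad\text{with }E\text{ evaluated at }e=e(x).$$

**Bounding it uniformly in $H$.** Let $x\in W$. Since $e=e(x)$ is a difference of two orbits, it satisfies

$$e_{t+1}=\bar A_te_t,\qquad \bar A_t=\int_0^1D_sF(z_t+\theta e_t,a_t)\,d\theta .$$

The operator in (1) for these matrices is $G'_z+\bar E$ with $\|\bar E\|\le K\epsilon$. It has the right inverse $Q(I+\bar EQ)^{-1}$, of norm at most $2q$. Lemma A.2 with $\gamma=2q$ gives $\sum_t|e_t|\le8dN\epsilon$.

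For any operator $X$ of the same shape as $Q$,

$$|\operatorname{tr}(XE)|\le\sum_t|\operatorname{tr}(X_{t,t+1}E_{t+1,t})|\le d\,\|X\|\,K\sum_t|e_t| .$$

Apply this with $X=(QE)^{k-1}Q$, whose norm is at most $2^{1-k}q$. We obtain

$$|\log\det(I+QE)|\le\sum_{k\ge1}\frac{|\operatorname{tr}(QE)^k|}{k}\le2dqK\cdot8dN\epsilon\le8d^2N .$$

The change of variables formula and (4) finish the proof. ∎

### A.3 The Exponent

**Lemma A.5.** *For every plant, $\frac1H\log D_H\to h$. For a hyperbolic plant, $h>0$.*

*Proof.* In the right singular basis of $\Phi_{H,1}$, the set $U_z$ lies in a box with half-sides $\min\{1,1/\sigma_i\}$. Hence $D_H\ge2^{-d}V_{H-1}$.

For the upper bound, consider all vectors $\Phi_{t,1}^\top b$ with $t\le H$ and $|b|=1$. Choose $d$ of them, $g_i=\Phi_{t_i,1}^\top b_i$, that maximize $\Delta=|\det(g_1,\dots,g_d)|$. Order them so that $1=t_0\le t_1\le\dots\le t_d$. By Cramer's rule, each vector under consideration is a combination of the $g_i$ with coefficients in $[-1,1]$. So $U_z$ contains the set $\{u:|\langle g_i,u\rangle|\le1/d\text{ for all }i\}$, whose volume is $(2/d)^d/\Delta$.

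In $g_1\wedge\dots\wedge g_d$, factor out $\Phi_{t_1,1}^\top$ and then remove $b_1$ using $|b_1\wedge\omega|\le|\omega|$. Continuing in this way gives

$$\Delta\le\prod_{i=1}^d\big\|\wedge^{d-i+1}\Phi_{t_i,t_{i-1}}\big\|\le\prod_{i=1}^dV_{t_i-t_{i-1}} .$$

For every $\eta>0$ there is $C_\eta$ with $V_n\le C_\eta e^{(h+\eta)n}$ for all $n$. Thus $D_H\le(dC_\eta/2)^de^{(h+\eta)H}$, which proves the limit.

Now let the plant be hyperbolic, and take $N$ from Lemma A.2 with $\gamma=S$. Fix $k\ge1$ and put $n=4dNk+1$. Since $\lambda_{n-1}\ge1$, some orbit of length $n$ carries a homogeneous solution with $\|v\|=1$ and $|v_n|\ge|v_1|/2$. By Lemma A.2, some $t$ has $|v_t|\le4^{-k}$.

If $|v_n|\ge2^{-k}$, the solution grows by a factor of at least $2^k$ from time $t$ to time $n$. Otherwise $|v_1|\le2^{1-k}$, and it grows by a factor of at least $2^{k-1}$ from time 1 to its maximum. Either way, $V_m\ge\lambda_m\ge2^{k-1}$ for some $m\le4dNk$. Since $\lambda_m\le L^m$, these values of $m$ tend to infinity with $k$. Hence $h\ge(\log2)/(4dN)>0$. ∎

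### A.4 The Three Cases

**Case (a).** Run Algorithm 1 with $\rho=0$. Under fixed actions, the $n$-step transition map is $\lambda_n$-Lipschitz. Inserting the ghost's perturbations one at a time gives
$$|y_t-s_t|\le\delta\sum_{j=1}^t\lambda_{t-j}\le R\delta .$$
The algorithm never stops, so it reproduces the law of the physical transcript.

**Case (b).** The condition $4S\delta\le\epsilon\le\epsilon_0$ implies $10KLS^2\delta\le1$ and $\epsilon+\delta\le2\epsilon\le1$. By Lemma A.3, each $\delta$-path $y$ is within $\epsilon/2$ of an orbit $z$. Then $W(y,\epsilon)\supset W(z,\epsilon/2)$, and Lemma A.4 gives

$$\operatorname{vol}W(y,\epsilon)\ge\frac{(\epsilon/2)^d}{C_1D_H}.$$

Lemma 4.2 now yields $M_H\le4^d\kappa C_1\operatorname{vol}B(0,1)\,D_H$.

For the lower bound, apply (3) to an orbit $z$ of length $H$. Both $B(z_1,\delta)$ and $W(z,\epsilon)$ lie in $B(z_1,1)$, so

$$M_H\ge\frac{\operatorname{vol}B(0,\delta)}{\kappa^2\operatorname{vol}W(z,\epsilon)}\ge\frac{\operatorname{vol}B(0,1)}{\kappa^2C_1}\cdot\frac{(\delta/\epsilon)^d}{\operatorname{vol}U_z}.$$

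Take the supremum over $z$. Lemma A.5 gives the limit and the positivity of $h$.

**Case (c).** By (3), it suffices to find a $\delta$-path $y$ of length at most $H$ with $W(y,\epsilon)=\emptyset$.

Let $z$ be an orbit with gain $\gamma>0$. By compactness, there is $e$ with $\|G'_ze\|\le1$ and $\|e\|=\operatorname{dist}(e,\ker G'_z)=\gamma$. For $r>0$, put $y=z+(r/\gamma)e$. Taylor's formula gives $\|G(y)\|\le r/\gamma+Kr^2/2$.

Suppose an orbit $x$ has $\|x-y\|\le\epsilon$. Then $\|G'_z(x-z)\|\le K(r+\epsilon)^2/2$, so $x-z$ is within $\gamma K(r+\epsilon)^2/2$ of the kernel. But $y-z$ is at distance $r$ from the kernel. It follows that $y$ is as required whenever

$$\frac r\gamma+\frac{Kr^2}2\le\delta\qquad\text{and}\qquad\epsilon+\frac{\gamma K(r+\epsilon)^2}2<r. \tag{5}$$

First let $\epsilon=R\delta$ with $R<(H-1)/2$. By Lemma A.1, some orbit of length $H$ has gain $\gamma>R$. Choose $R'\in(R,\gamma)$ and $r=R'\delta$. Then (5) holds for all sufficiently small $\delta$.

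For the uniform statement, put $u=4\epsilon/\delta$, so that $u<(H-1)/2\le S_H$. Let $n\le H$ be the least length with $S_n>u$. We have $n\ge2$ because $S_1=0$. Extending a solution of (1) by one step shows that $S_n\le LS_{n-1}+1$. Some orbit of length $n$ therefore has gain $\gamma\in(u,Lu+1]$.

Take $r=2\epsilon$. The first inequality in (5) holds because $r/\gamma<\delta/2$ and $2K\epsilon^2\le\delta/18$. The second is equivalent to $\frac92\gamma K\epsilon<1$. Since $K\epsilon\le\sqrt{K\delta}/6\le1/12$,

$$\frac92\gamma K\epsilon\le\frac{18KL\epsilon^2}\delta+\frac92K\epsilon\le\frac12+\frac38<1 .$$

This completes the proof. ∎

## B Proof of Theorem 4.4

Let $\Gamma_n=\sup\sum_{j=1}^n|\Phi_{n,j}^\top u|$, where the supremum is over orbits of length $n$ and unit vectors $u$. Orbits extend backward, so $\Gamma_n$ is nondecreasing.

**Lemma B.1.** *If $\Gamma_n<n$ for some $n$, the plant is contracting.*

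*Proof.* Take an orbit of length $m\ge n$ and a unit vector $u$. Put $b_j=|\Phi_{m,j}^\top u|$ and $b=\sum_jb_j$. For each $j$,

$$\sum_{i=\max\{1,\,j-n+1\}}^{j}b_i\le\Gamma_nb_j .$$

Sum these inequalities over $j$. Every $b_i$ with $i\le m-n$ is counted $n$ times, and the last $n$ terms add up to at most $\Gamma_n$. Thus $n(b-\Gamma_n)\le\Gamma_nb$, which gives $b\le\Gamma:=n\Gamma_n/(n-\Gamma_n)$.

It follows that $\lambda_k\le\Gamma_{k+1}\le\Gamma$ for all $k$, and so $b_1\le\Gamma b_j$ for all $j$. Summing gives $mb_1\le\Gamma^2$. Hence $\lambda_{m-1}\le\Gamma^2/m<1$ for large $m$. ∎

Fix an orbit $z$ of length $H$. Let the expert play its actions, followed by an arbitrary last action. For a set $\Sigma$, consider the memoryless policy that agrees with the expert except when $t=H$ and $s'_H\in\Sigma$. Without physical perturbations, the final state is a diffeomorphic image $x$ of $s_1$. It has a continuous positive density $\nu$, and the adversary can compute $x$ at step 1.

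**The bound $H/R$.** Fix a unit vector $u$ and put $b=\sum_j|\Phi_{H,j}^\top u|$. Choose unit vectors $w_j$ with $\langle u,\Phi_{H,j}w_j\rangle=|\Phi_{H,j}^\top u|$. Let $Y(x,\theta)$ be the final displayed state when the physical perturbation at step $j$ is $\theta w_j$. The map $Y$ is $C^1$, with $Y(x,0)=x$ and $\langle u,\partial_\theta Y(z_H,0)\rangle=b$.

Given $b'\in(0,b)$, choose $r>0$ and $C_2$ such that

$$\langle u,\partial_\theta Y\rangle\ge b'\quad\text{and}\quad|\partial_\theta Y|\le C_2\qquad\text{whenever }|x-z_H|\le2r,\ |\theta|\le r .$$

Take $\Sigma=\Sigma_r$, the $(d-1)$-dimensional disc of radius $r$ centered at $z_H$ and orthogonal to $u$. Put $m=\int_{\Sigma_r}\nu>0$. When $d=1$, the disc is a point and $m=\nu(z_H)$.

A sensory attack causes an error only if $\operatorname{dist}(x,\Sigma_r)\le R\delta$. Hence $J^{\rm sen}\le2R\delta m+o(\delta)$.

Now let $\delta$ be small and let $x=x_0+\beta u$, with $x_0\in\Sigma_{r-C_2\delta}$ and $|\beta|\le b'\delta$. There is a unique $\theta\in[-\delta,\delta]$, continuous in $x$, for which $Y(x,\theta)$ lies in the hyperplane of the disc. Since $|Y-x|\le C_2\delta$, this point lies in $\Sigma_r$. Hence $J^{\rm phy}\ge2b'\delta m+o(\delta)$.

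The limiting ratio is at least $b'/R$. Taking suprema over $b'$, $u$ and $z$ gives $\Gamma_H/R$, which is at least $H/R$ by Lemma B.1.

**The bound $e^{h(H-1)}/R^d$.** Take $\Sigma=\{z_H\}$. Then

$$J^{\rm sen}\le(1+o(1))\,\nu(z_H)\operatorname{vol}B(0,R\delta).$$

Let $\Phi_{H,1}=O_1\Lambda O_2^\top$ be a singular value decomposition, and fix $c\in(0,1)$. Suppose $x=z_H+c\delta\,O_1(\Lambda+I)v$ with $|v|\le1$. The physical adversary shifts $s_1$ by $-c\delta\,O_2v$ and then waits. The final state becomes $z_H+c\delta\,O_1v+o(\delta)$, uniformly in $v$. For small $\delta$, one last perturbation moves it to $z_H$. Therefore

$$J^{\rm phy}\ge(1+o(1))\,\nu(z_H)\operatorname{vol}B(0,c\delta)\prod_i\big(1+\sigma_i(\Phi_{H,1})\big).$$

Let $\delta\to0$, then let $c\to1$, and take the supremum over $z$. The limiting ratio is at least $V_{H-1}/R^d\ge e^{h(H-1)}/R^d$. ∎
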